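# Stopping Short: Approximately Exact Line Search Converges Where Exact Line Search Does Not

Claude

*Autonomous unpublished manuscript*

## Abstract

The approximately exact line search of Fridovich-Keil and Recht compares function values on a geometric grid of step sizes, finds the best one, and then takes the step just below it. We ask whether its iterates converge on the unimodal objectives it was designed for, and whether this last retreat matters. Both answers are yes. On every continuously differentiable unimodal (quasiconvex) objective with bounded sublevel sets, the iterates converge to a stationary point. Their total path length is at most a constant times the diameter of the initial sublevel set, and the constant depends only on the dimension and the grid ratio. The proof needs no sufficient decrease condition, Lipschitz gradient, Łojasiewicz inequality, or bound on the step sizes. If the search instead takes the best step it found, the iterates can circle forever on a smooth convex function in the plane. We also show that the constant must grow at least exponentially with the dimension.

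## 1. Introduction

Approximately exact line search [6, 7] uses function comparisons to pick a step size in $[\beta^2t_*,t_*]$, where $t_*$ is the exact line search step and $\beta\in(0,1)$. Fridovich-Keil and Recht proposed it for arbitrary unimodal objectives and proved linear convergence for strongly convex ones. Their results leave open whether the iterates converge without strong convexity.

The interval $[\beta^2t_*,t_*]$ cannot settle this, because it contains $t_*$. Bolte and Pauwels [4] constructed a smooth coercive convex function in the plane on which exact line search does not converge. We use a different property of the search, which we call the *slack condition*: for a fixed $\theta\in(0,1)$,

$$f\left(x_k-\frac{t_k}{\theta}\nabla f(x_k)\right)\le f(x_k). \tag{1}$$

In words, each step could have been lengthened by a fixed factor without leaving the current sublevel set. This condition guarantees no particular amount of decrease.

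### 1.1. Sufficient decrease

Proofs that iterates converge usually pay for each step with a decrease in the objective. Kiwiel and Murty [10] do this for Armijo backtracking on quasiconvex objectives, where the step sizes are bounded. Absil, Mahony, and Andrews [1] and Attouch, Bolte, and Svaiter [2] obtain finite path length from sufficient decrease together with a Łojasiewicz-type inequality. Approximately exact line search enforces neither sufficient decrease nor a bound on the step size, and even smooth convex functions can violate the inequality [4].

### 1.2. Self-contracted paths

A path is self-contracted if its distance to any of its points is nonincreasing until that point is reached. The length of such a path is at most a dimensional constant times its diameter [11, 5, 13]. This covers gradient flow on quasiconvex objectives. On convex objectives it also covers gradient descent with step size at most $1/L$ [8] and the proximal gradient method [3].

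Approximately exact line search can take steps that these methods never would. A single step can be arbitrarily long compared to the distance to the nearest minimizer (Proposition 8), so the distance to that minimizer can grow by an arbitrary factor.

We do borrow two ideas from this literature. Manselli and Pucci [11] track the convex hull of the remaining path, and Stepanov and Teplitskaya [13] control the variation of a path by an induction over subspaces.

### 1.3. Which sampled step to take

The search ends with three step sizes that bracket the line minimizer. The middle one has the lowest objective value, but the algorithm returns the smallest. Section 3 of [7] mentions the variant that returns the best one, and reports no difference between the two in the analysis or the experiments there. We show that the two separate once strong convexity is dropped.

### 1.4. Contribution

We prove that the slack condition alone bounds the path length of gradient descent on any unimodal objective (Theorem 4). The main new step is a bound on the number of long steps. While the convex hull of the remaining path stays nearly fixed, slack lets us turn many long steps into many nearly orthogonal directions, and the dimension limits how many of those exist.

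It follows that approximately exact line search converges for every $\beta<1$ (Theorem 2). We then show that this guarantee fails for the best-point variant and for forward-tracking line search, the other algorithm of [6].

## 2. Algorithms

We consider $x_{k+1}=x_k-t_k\nabla f(x_k)$ in $\mathbb R^d$, stopping if the gradient vanishes. In step $k$, write $h(t)=f(x_k-t\nabla f(x_k))$. Each search starts from $T=t_{k-1}/\beta$, where $t_{-1}=T_0>0$. All step sizes therefore lie on the *grid* $\{T_0\beta^j:j\in\mathbb Z\}$. Algorithms 1 and 2 restate one step of the algorithms with the same numbers in [6].

**Algorithm 1: Forward-Tracking Line Search**

```
t ← T
while h(t) < h(0) − (t/2)‖∇f(x_k)‖² do  t ← t/β
while h(t) > h(0) − (t/2)‖∇f(x_k)‖² do  t ← βt
return t
```

**Algorithm 2: Approximately Exact Line Search**

```
t_old ← 0;  t ← T
while h(t) < h(t_old) do  t_old ← t;  t ← t/β
t ← βt
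while h(t) ≤ h(t/β) do  t ← βt
return t
```

**Algorithm 3: Best-Point Line Search**

```
t ← output of Algorithm 2
return t/β
```

## 3. Theoretical results

All proofs are in Section 5. We call $f$ *unimodal* if its sublevel sets are convex, and we write $D$ for the diameter of $\{x:f(x)\le f(x_0)\}$. Our bounds use the constant

$$C(d,\theta)=\left(60\,d^3\delta^{-d}\right)^{6^{d^2}},\qquad \delta=\min\left(1-\theta,\tfrac12\right).$$

### 3.1. Approximately exact line search

**Invariant 1** *Let $f$ be differentiable and unimodal, with $D<\infty$. In each step, Algorithm 2 terminates with a step size $t$ such that $h(t/\beta)<h(t)\le h(0)$. Moreover, $h'(s)\ge0$ for some $s\in(0,t/\beta^2)$.*

In particular, Algorithm 2 satisfies (1) with $\theta=\beta$.

**Theorem 2** *Let $f$ be continuously differentiable and unimodal, with $D<\infty$. For every $T_0>0$ and $\beta\in(0,1)$, the iterates of Algorithm 2 satisfy*

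$$\sum_k\|x_{k+1}-x_k\|\le C(d,\beta)\,D$$

*and converge to a stationary point. If $f$ is convex, the limit is a minimizer.*

**Corollary 3** *If in addition $f$ has $L$-Lipschitz gradient, then*

$$\sum_k\|\nabla f(x_k)\|\le\frac{C(d,\beta)\,LD}{\beta^2},$$

*and hence $\min_{k\le K}\|\nabla f(x_k)\|=o(1/K)$.*

For comparison, summing a per-step decrease bound such as [6, Theorem 6] controls the *squared* gradient norms, which by itself gives order $1/\sqrt K$. Corollary 3 doubles this exponent in each fixed dimension and does not assume convexity.

### 3.2. General steps with slack

**Theorem 4** *Let $f$ be unimodal and differentiable at the iterates. If the step sizes $t_0,\dots,t_{K-1}>0$ satisfy (1), then*

$$\sum_{k<K}\|x_{k+1}-x_k\|\le C(d,\theta)\max_{i,j\le K}\|x_i-x_j\|.$$

*In particular, every bounded run that satisfies (1) converges.*

Any step with $t_k\le\theta t_*$ satisfies (1). Shortening the exact line search step by any fixed factor therefore restores convergence of bounded iterates. By [4], the theorem is false at $\theta=1$.

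## 4. Negative results

Each statement below holds for every $\beta\in(0,1)$ and $T_0>0$, with an objective and a starting point that may depend on them. Every objective has 1-Lipschitz gradient and bounded sublevel sets.

**Theorem 5** *There is a unimodal objective on $\mathbb R$, all of whose stationary points are minimizers, on which the iterates of Algorithm 1 have two accumulation points.*

**Theorem 6** *There is a convex objective on $\mathbb R^2$ on which the iterates of Algorithm 3 have four accumulation points.*

Theorem 6 adapts the spiral idea of [4] to a search on a grid. The next two results show the limits of Theorem 2.

**Theorem 7** *There are $c,d_0>0$, depending only on $\beta$, such that the following holds for $d\ge d_0$. On some convex objective on $\mathbb R^d$, Algorithm 2 takes at least $e^{cd}$ steps of length at least $cD$.*

**Proposition 8** *For every $\epsilon>0$ there is a convex objective on $\mathbb R^2$ with a minimizer within distance $\epsilon$ of $x_0$, on which the first step of Algorithm 2 has length $1$.*

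Thus $D$ cannot be replaced by the distance to the nearest minimizer. The best constant in Theorem 2 is at least exponential in $d$, while our upper bound is doubly exponential in $d^2$. We do not determine its true growth.

## 5. Appendix

Section 5.4 contains the main argument. It uses only the notation and Lemma 9 from Section 5.1.

### 5.1. Preliminaries

For a sequence $x_0,x_1,\dots$ we write:

- $v_k=x_{k+1}-x_k$ for its steps;
- $p_k(z)=v_k^T(z-x_k)$.

Expanding the square gives, for every $z$,

$$\|x_{k+1}-z\|^2=\|x_k-z\|^2-2p_k(z)+\|v_k\|^2. \tag{2}$$

The examples use two published facts.

- *Moreau envelope* [12]. If $G$ is proper, closed and convex, then $x\mapsto\min_z\{G(z)+\frac12\|z-x\|^2\}$ is convex with 1-Lipschitz gradient.
- *Johnson–Lindenstrauss lemma* [9]. There is an absolute constant $c_0$ with the following property. Given $\epsilon\in(0,1)$, $n\ge2$ points in a Euclidean space, and $d\ge c_0\epsilon^{-2}\log n$, some linear map into $\mathbb R^d$ multiplies each squared distance between the points by a factor in $[1-\epsilon,1+\epsilon]$.

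**Lemma 9** *If $f$ is unimodal and differentiable at $x$, and $f(z)\le f(x)$, then $\nabla f(x)^T(z-x)\le0$.*

**Proof** We have $f\le f(x)$ on the segment from $x$ to $z$. Differentiate at $x$. ■

**Lemma 10** *Let $f$ be convex, and let $s$ be a grid point with $h(s)<h(\beta s)$ and $h(s)<h(s/\beta)$. From any starting grid point, Algorithm 2 returns $\beta s$ and Algorithm 3 returns $s$.*

**Proof** By convexity, the values of $h$ at $0$ and on the grid strictly decrease up to $s$ and strictly increase afterwards. The first loop therefore stops at a grid point above $s$. The second loop starts at a grid point $t\ge s$ and continues until $t=\beta s$. ■

**Lemma 11** *Let $0<R<R'$, and let $x_0,x_1,\dots$ be a finite or infinite sequence with $\|x_k\|\le R$. Suppose there are $\gamma_k>0$ with $p_k(x_j)\ge\gamma_k$ for all $j>k$. Then there is a convex $f$ with 1-Lipschitz gradient and bounded sublevel sets such that, for every step $k$:*

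1. *$v_k=-t_k\nabla f(x_k)$ for a grid point $t_k$;*
2. *$f(z)>f(x_k)$ if $\|z\|\ge R'$;*
3. *$f(z)<f(x_k)$ if $\|z\|\le R$ and $p_i(z)\ge\gamma_i$ for all $i\le k$.*

*Moreover, $z$ minimizes $f$ if $\|z\|\le R$ and $p_i(z)\ge\gamma_i$ for all $i$.*

**Proof** Let $a_k(z)=\mu_k(\gamma_k-p_k(z))$. Choose $\mu_0,\mu_1,\dots>0$ in order, with $t_k=1/\mu_k$ on the grid, so small that

$$\mu_k\|v_k\|^2\le\frac{\gamma_k}{2},\qquad \mu_k\gamma_k<\frac{(R'-R)^2}{2},\qquad \max_{\|z\|\le R}a_k(z)\le\frac{\mu_i\gamma_i}{2}\quad\text{for all }i<k.$$

Since $\gamma_k\le p_k(x_{k+1})=\|v_k\|^2$, we have $\mu_k\le\frac12$. Define

$$G(z)=\max\Big(0,\sup_k a_k(z)\Big),\qquad f(x)=\min_{\|z\|\le R}\Big\{G(z)+\tfrac12\|z-x\|^2\Big\}.$$

Then $f$ is a Moreau envelope, $f(x)\ge\frac12\max(\|x\|-R,0)^2$, and $f\le G$ on the ball of radius $R$. Replacing $G$ by $a_k$ and dropping the constraint gives

$$f(x)\ge a_k(x)-\tfrac12\mu_k^2\|v_k\|^2\qquad\text{for all }x. \tag{3}$$

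The point $z_k=x_k+\mu_kv_k$ lies between $x_k$ and $x_{k+1}$. Hence $\|z_k\|\le R$, and $a_i(z_k)\le0$ for $i<k$. For $j>k$ we have $a_j(z_k)\le\mu_k\gamma_k/2$, while

$$a_k(z_k)=\mu_k\gamma_k-\mu_k^2\|v_k\|^2\ge\mu_k\gamma_k/2.$$

So $G(z_k)=a_k(z_k)$. Using $z_k$ in the definition of $f(x_k)$ shows that (3) is an equality at $x=x_k$. Therefore

$$\nabla f(x_k)=-\mu_kv_k,\qquad \tfrac34\mu_k\gamma_k\le f(x_k)\le\mu_k\gamma_k.$$

This proves claims 1 and 2. In claim 3 we have $f(z)\le G(z)\le\mu_k\gamma_k/2<f(x_k)$. In the final claim we have $0\le f(z)\le G(z)=0$. ■

### 5.2. Forward-tracking line search

**Proof** [of Theorem 5] Let $r_k=1+(1-\beta)2^{-k}$ and $\rho_k=r_k-r_{k+1}$. Note that $1<r_k<\min(2,1/\beta)$. Choose grid points $t_k$ so large that

$$m_k=\frac{r_k+r_{k+1}}{t_k}<\frac{\rho_k^2}{64}.$$

Let $f$ be even, zero on $[-1,1]$, and given for $r\ge1$ by

$$f'(r)=\inf_j\big(m_j+|r-r_j|\big).$$

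This derivative is 1-Lipschitz, zero at $1$, positive for $r>1$, and unbounded as $r\to\infty$. So $f$ has the stated properties. For $|r-r_k|\le\rho_k/4$, the infimum is attained at $j=k$.

From $r_k$, a step size $t$ moves a distance $s=tm_k$, and the Armijo condition asks for a decrease of $sm_k/2$. For $t$ on the grid there are three cases.

1. If $s\le\rho_k/4$, the decrease is at least $sm_k$.
2. If $s>\rho_k/4$ and $t\le t_k$, then $|r_k-s|\le r_k-\rho_k/4$. The decrease is at least $\rho_k^2/32>2m_k\ge sm_k/2$.
3. If $t\ge t_k/\beta$, then $s>2/\beta>2r_k$, and the objective increases.

So the condition holds strictly for $t\le t_k$ and fails at larger grid points. Algorithm 1 therefore moves from $r_k$ to $-r_{k+1}$. By symmetry, its iterates from $x_0=r_0$ are $(-1)^kr_k$, which accumulate at $\pm1$. ■

### 5.3. Best-point line search

**Proof** [of Theorem 6] Identify $\mathbb R^2$ with $\mathbb C$. For small $\epsilon>0$, let $u_k=\epsilon2^{-k}(1+\mathrm i)$ and

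$$x_k=\mathrm i^k\left(\frac1{\mathrm i-1}+\frac{u_k}{\mathrm i/2-1}\right),\qquad\text{so that}\qquad v_k=\mathrm i^k(1+u_k).$$

For $m\ge1$, put $S_m=\sum_{j<m}\mathrm i^j$ and $U_m=\sum_{j<m}(\mathrm i/2)^j$. Then $x_{k+m}-x_k=\mathrm i^k(S_m+u_kU_m)$, so

$$p_k(x_{k+m})=\operatorname{Re}\big((1+\bar u_k)S_m\big)+\operatorname{Re}(u_kU_m)+|u_k|^2\operatorname{Re}U_m.$$

The first term is nonnegative, because $1+u_k$ and $S_m\in\{1,1+\mathrm i,\mathrm i,0\}$ lie in the closed first quadrant. Since $\operatorname{Re}U_m\ge\frac34$ and $\operatorname{Im}U_m\le\frac12$, we get

$$p_k(x_{k+m})\ge\gamma_k:=\epsilon2^{-k-2}.$$

We also have

$$v_k^Tv_{k+1}=\operatorname{Re}\big(\mathrm i(1+\bar u_k)(1+u_k/2)\big)=\tfrac12\operatorname{Im}u_k>0.$$

As $\epsilon\to0$, uniformly in $k$,

$$\|x_k\|^2\to\tfrac12,\qquad \|x_k+v_k/\beta\|^2\to\left(\tfrac1\beta-\tfrac12\right)^2+\tfrac14>\tfrac12.$$

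So we can fix $\epsilon$ and $R<R'$ with $\|x_k\|\le R$ and $\|x_k+v_k/\beta\|\ge R'$ for all $k$. Take $f$ from Lemma 11.

In step $k$ we have $h(t_k)=f(x_{k+1})$, and $h(t_k/\beta)>h(t_k)$ by claim 2. By convexity and claim 1,

$$h(\beta t_k)=f\big(x_{k+1}-(1-\beta)v_k\big)\ge f(x_{k+1})+\frac{1-\beta}{t_{k+1}}\,v_{k+1}^Tv_k>h(t_k).$$

By Lemma 10, Algorithm 3 returns $t_k$. Its iterates are therefore the $x_k$, which accumulate at the four corners of a unit square. ■

### 5.4. General steps with slack

Fix $\theta\in[\frac12,1)$ and let $\delta=1-\theta$.

**Definition 12** *A sequence $x_0,\dots,x_N$ in $\mathbb R^d$ with nonzero steps is admissible if, with $y_j=x_j+v_j/\theta$, the function $p_k$ is nonnegative at every $x_j$ and $y_j$ with $j\ge k$. Its length, square sum and diameter are*

$$\Lambda=\sum_k\|v_k\|,\qquad Q=\sum_k\|v_k\|^2,\qquad \Delta=\max_{i,j}\|x_i-x_j\|.$$

Every consecutive piece $x_a,\dots,x_b$ of an admissible sequence is admissible. We denote it by $[a,b]$ and its diameter by $\Delta[a,b]$. We first bound the square sum, which is the only place where slack is used.

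**Lemma 13** *For every $\epsilon\in(0,1]$, every admissible sequence satisfies*

$$Q\le B(\epsilon)\Delta^2+\epsilon\Delta\Lambda,\qquad\text{where}\quad B(\epsilon)=\left(\frac{12d^3}{\delta^d\epsilon}\right)^{4^d}.$$

**Proof** Rescale so that $\Delta=1$. Let $\Omega_k$ be the convex hull of the $x_j$ and $y_j$ with $j\ge k$. These sets are nested, and $p_k\ge0$ on $\Omega_k$. Since $y_j=x_{j+1}+(\delta/\theta)v_j$, they all lie in the ball of radius $2$ about $x_0$. Set

$$M=\frac{4d}{\epsilon},\qquad \lambda=\frac{\delta^d}{3d^2},\qquad X=\frac M\lambda,\qquad \eta=X^{-2^d},\qquad s_r=\frac{M}{\lambda^2}X^{-2^r}.$$

The thresholds $s_r$ decrease, and

$$s_1=\frac1M,\qquad Ms_{r+1}=(\lambda s_r)^2,\qquad 3\eta\le\lambda s_d. \tag{4}$$

Cut the sequence from left to right into maximal blocks of length at most $M$. Steps have length at most $1$, so every block but the last has length at least $M/2$. There are thus at most $1+2\Lambda/M$ blocks. Call a block $[a,b]$ *quiet* if every point of $\Omega_a$ is within $\eta$ of $\Omega_b$.

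*Few blocks are not quiet.* For each such block, pick a point of $\Omega_a$ at distance more than $\eta$ from $\Omega_b$. The points picked for later blocks lie in $\Omega_b$, so all these points are more than $\eta$ apart. Comparing volumes, there are at most $(1+4/\eta)^d\le(5/\eta)^d$ of them. Each such block has square sum at most $M$.

*A quiet block has at most $d$ steps of length at least $s_1$.* Suppose the quiet block $[a,b]$ has $d+1$ of them. Let $k_1$ be the first, and let $k_{r+1}$ be the first index after $k_r$ with $\|v_{k_{r+1}}\|\ge s_{r+1}$. Because the thresholds decrease, this defines $k_1<\dots<k_{d+1}<b$. Let $n_r=v_{k_r}/\|v_{k_r}\|$. We will show that these unit vectors are nearly orthogonal.

First we bound the movement between selected steps. The steps strictly between $k_r$ and $k_{r+1}$ have square sum at most $Ms_{r+1}=(\lambda s_r)^2$. Choose $z\in\Omega_b$ within $\eta$ of $x_{k_r+1}$. Since $p_k(z)\ge0$ for $k<b$, summing (2) gives $\|x_{k_{r+1}}-z\|^2\le\eta^2+(\lambda s_r)^2$. Hence

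$$e_r:=\|x_{k_{r+1}}-x_{k_r+1}\|\le2\eta+\lambda s_r. \tag{5}$$

Now fix $r<q\le d+1$ and consider the affine function

$$\phi(z)=n_q^T(z-x_{k_q})+\eta.$$

It is 1-Lipschitz and at least $\eta$ on $\Omega_b$, so it is nonnegative on $\Omega_a$. For any step $k$ of the block, $x_{k+1}=\delta x_k+\theta y_k$ with $\theta\ge\delta$. Therefore

$$\phi(x_{k+1})\ge\delta\big(\phi(x_k)+\phi(y_k)\big)\ge\delta\max\big(\phi(x_k),|n_q^Tv_k|\big),$$

where we used $|\phi(y_k)-\phi(x_k)|=|n_q^Tv_k|/\theta$. Taking $k=k_i$ gives

$$\max\big(\phi(x_{k_i}),|n_q^Tv_{k_i}|\big)\le\delta^{-1}\big(\phi(x_{k_{i+1}})+e_i\big).$$

Apply this for $i=q-1,\dots,r$, starting from $\phi(x_{k_q})=\eta$. By (4) and (5),

$$|n_q^Tv_{k_r}|\le\delta^{-d}\Big(\eta+\sum_{i=r}^{q-1}e_i\Big)\le d\,\delta^{-d}(3\eta+\lambda s_r)\le\frac{2s_r}{3d}.$$

Thus $|n_q^Tn_r|\le\frac2{3d}$. The Gram matrix of $n_1,\dots,n_{d+1}$ is then strictly diagonally dominant, so these vectors are linearly independent. This is impossible in $\mathbb R^d$.

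*Adding up.* A quiet block has square sum at most $d+s_1M=d+1$. Hence

$$Q\le(d+1)\left(1+\frac{2\Lambda}M\right)+M5^dX^{d2^d}\le\epsilon\Lambda+2M5^dX^{d2^d}.$$

Since $X\ge2M\ge5$ and $1+d+d2^d\le4^d$, the last term is at most $X^{4^d}=B(\epsilon)$. ■

Next we pass from the square sum to the length, one direction at a time. For a subspace $F$, let $P_F$ be the orthogonal projection onto $F$, and let $V_F=\sum_k\|P_Fv_k\|$.

**Lemma 14** *Let $C_0=1$ and $C_m=60\,C_{m-1}B\big(\frac1{4C_{m-1}}\big)$. For every admissible sequence and every subspace $F$ of codimension $m$,*

$$\Lambda\le C_m(\Delta+V_F).$$

**Proof** We use induction on $m$. For $m=0$ we have $V_F=\Lambda$. For $m\ge1$, write $C=C_{m-1}$, $B=B(\frac1{4C})$ and $E=F^\perp$.

*Splitting into phases.* Define

$$\tau_j=\sum_{k<j}\|P_Fv_k\|,\qquad G_a=\max_{a\le i\le j\le N}\big(\|P_E(x_j-x_i)\|-\tau_j\big),\qquad H_a=G_a+\tau_a.$$

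The sequence $G_a$ is nonincreasing, with $G_0\le\Delta$ and $G_N=-V_F$. Taking $i=j=a$ shows that $H_a\ge0$. Bounding the components in $E$ and $F$ separately gives

$$\Delta[a,j]\le H_a+2(\tau_j-\tau_a)\qquad\text{for }a\le j\le N. \tag{6}$$

Given $a<N$, let $b>a$ be the first index with $G_b<G_a-H_a/2$. It exists because, by (6),

$$G_a-H_a/2-G_N=H_a/2+\tau_N-\tau_a\ge\Delta[a,N]/2>0.$$

Starting from $a=0$ and repeating, we split the sequence into phases $[a,b]$. In each phase $H_a\le2(G_a-G_b)$. Summing (6) therefore gives

$$\sum_{\text{phases}}\Delta[a,b]\le2(G_0-G_N)+2V_F\le2\Delta+4V_F. \tag{7}$$

*Bounding one phase.* Let $\Lambda'$, $Q'$ and $\Delta'$ be the length, square sum and diameter of a phase $[a,b]$, and let $V'=\tau_b-\tau_a$. We claim that

$$\Lambda'\le2C(7B\Delta'+2V'). \tag{8}$$

Let $i\le j$ attain the maximum defining $G_{b-1}$, and put $W=\|P_E(x_j-x_i)\|$. Since $G_{b-1}\ge G_a-H_a/2$, inequality (6) gives

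$$W=G_{b-1}+\tau_j\ge H_a/2+\tau_j-\tau_a\ge\Delta[a,j]/2. \tag{9}$$

If $W=0$, then $j=a$. The phase is then a single step, and (8) is clear.

Otherwise $j>i\ge b-1$. By (9), we have $\Delta'\le\Delta[a,j]\le2W$ and $\|P_F(x_j-x_i)\|\le\tau_j-\tau_a\le W$. Let

$$u=\frac{P_E(x_j-x_i)}{W},\qquad z=\frac{x_i+x_j}2.$$

For $a\le k<b$, both $p_k(x_i)$ and $p_k(x_j)$ are nonnegative. Hence

$$|v_k^T(x_j-x_i)|=|p_k(x_j)-p_k(x_i)|\le2p_k(z).$$

Summing with (2),

$$\sum_{k=a}^{b-1}|v_k^T(x_j-x_i)|\le\|x_a-z\|^2-\|x_b-z\|^2+Q'\le4W\Delta'+Q'.$$

The last step uses $\|x_a-x_b\|\le\Delta'$ and the fact that both points are within $2W$ of $z$. Also $W|u^Tv_k|\le|v_k^T(x_j-x_i)|+W\|P_Fv_k\|$. Dividing by $W$ and applying Lemma 13 to the phase,

$$\sum_{k=a}^{b-1}|u^Tv_k|\le4\Delta'+\frac{2Q'}{\Delta'}+V'\le(4+2B)\Delta'+\frac{\Lambda'}{2C}+V'.$$

The subspace $F+\mathbb Ru$ has codimension $m-1$. Applying the induction hypothesis to the phase and this subspace gives

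$$\Lambda'\le C\Big(\Delta'+V'+\sum_{k=a}^{b-1}|u^Tv_k|\Big)\le C\big((5+2B)\Delta'+2V'\big)+\frac{\Lambda'}2.$$

Since $B\ge1$, this proves (8).

Finally, summing (8) over the phases and using (7),

$$\Lambda\le2C\big(7B(2\Delta+4V_F)+2V_F\big)\le60BC(\Delta+V_F).\qquad■$$

**Proof** [of Theorem 4] Sublevel sets are convex, so (1) remains true when $\theta$ is increased. We may therefore assume $\theta\ge\frac12$.

Condition (1) says that $f(y_k)\le f(x_k)$, and unimodality then gives $f(x_{k+1})\le f(x_k)$. Thus $f(x_j)\le f(x_k)$ and $f(y_j)\le f(x_k)$ for all $j\ge k$. By Lemma 9, the iterates are admissible. Lemma 14 with $F=\{0\}$ gives $\Lambda\le C_d\Delta$.

It remains to bound $C_d$. With $A=60d^3\delta^{-d}$, the recursion gives $C_m\le(AC_{m-1})^{4^d+1}$. Hence

$$AC_m\le(AC_{m-1})^{4^d+2}\le(AC_{m-1})^{6^d}.$$

Iterating $d$ times yields $C_d\le A^{6^{d^2}}=C(d,\theta)$. A bounded run therefore has finite length and is a Cauchy sequence. ■

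### 5.5. Approximately exact line search

**Proof** [of Invariant 1] By induction, assume $f(x_k)\le f(x_0)$. While the first loop continues we have $h(t)<h(0)$, so the trial point lies in a bounded set. Since $t$ grows geometrically, this loop terminates.

If the second loop ran forever, its values $h(t)$ would be nonincreasing and would tend to $h(0)$. Then $h(t)\ge h(0)$ for arbitrarily small $t>0$, contradicting $h'(0)<0$.

On exit, $h(t/\beta)<h(t)$. Unimodality gives $h(t)\le\max(h(0),h(t/\beta))$, and so $h(t)\le h(0)$.

For the last statement there are two cases.

1. The body of the second loop ran. Then $h(t/\beta)\le h(t/\beta^2)$.
2. It did not. Then the first loop stopped at $t/\beta$, with $h(t_{old})\le h(t/\beta)$ and $t_{old}<t/\beta$.

In either case, the mean value theorem gives $s\in(0,t/\beta^2)$ with $h'(s)\ge0$. ■

**Proof** [of Theorem 2] By Invariant 1, the iterates stay in the initial sublevel set and satisfy (1) with $\theta=\beta$. Theorem 4 gives the length bound. A finite run ends at a stationary point, and an infinite run has a limit $x_\infty$.

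Let $\xi_k=x_k-s\nabla f(x_k)$, with $s$ from Invariant 1. Then $\nabla f(\xi_k)^T\nabla f(x_k)\le0$, so

$$\|\nabla f(x_k)\|\le\|\nabla f(\xi_k)-\nabla f(x_k)\|,\qquad \|\xi_k-x_k\|\le\|v_k\|/\beta^2. \tag{10}$$

Both $x_k$ and $\xi_k$ tend to $x_\infty$. By continuity of the gradient, $\nabla f(x_\infty)=0$. ■

**Proof** [of Corollary 3] By (10), $\|\nabla f(x_k)\|\le L\|v_k\|/\beta^2$. Summing and applying Theorem 2 proves the first statement. For the second,

$$K\min_{k\le K}\|\nabla f(x_k)\|\le2\sum_{k\ge K/2}\|\nabla f(x_k)\|\to0.\qquad■$$

**Proof** [of Theorem 7] We build a path of $N$ steps in high dimension and then map it into $\mathbb R^d$.

Let $q=1-\beta$ and $\sigma=1-q^2$. From orthonormal vectors $e_0,\dots,e_{N+1}$, define $u_0=e_0$ and $u_{k+1}=qu_k+\sqrt\sigma\,e_{k+1}$, so that $u_i^Tu_j=q^{|i-j|}$. Put

$$x_k=u_k+u_{k+1},\qquad y_k=x_k+v_k/\beta,\qquad w_k=x_k+v_k/\beta^2.$$

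Then $\|x_k\|^2=2+2q$, and $x_k^Tx_{k+j}=(1+q)^2q^{j-1}$ for $j\ge1$. It follows that

$$p_k(x_{k+1})=\|v_k\|^2=2\sigma,\qquad p_k(x_{k+j})=\sigma\big(1+(1+q)q^{j-2}\big)\quad(j\ge2).$$

In particular, $v_k^Tv_{k+1}=\sigma q$. Since $y_j=(x_{j+1}-qx_j)/\beta$, we obtain

$$p_k(y_{k-1})=\frac{\sigma q^2}\beta,\qquad p_k(y_k)=\frac{2\sigma}\beta,\qquad p_k(y_{k+1})=\frac{\sigma(2-q)}\beta,\qquad p_k(y_{k+j})=\sigma\quad(j\ge2).$$

All these values of $p_k$ are at least $\sigma q^2$. Moreover,

$$\|x_k+sv_k\|^2=2+2q+2\sigma(s^2-s).$$

So there are $R<R'$, depending only on $\beta$, with $\|x_k\|<\|y_k\|<R<R'<\|w_k\|$.

Apply the Johnson–Lindenstrauss lemma to the $3N+2$ points $0,x_k,y_k,w_k$, and keep the same names for their images. Their mutual distances are bounded in terms of $\beta$. By (2), each value of $p_k$ above is a fixed combination of three squared distances. For a distortion $\epsilon$ depending only on $\beta$, the images therefore satisfy:

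- $p_k(x_j)\ge\sigma q^2/2$ for $j>k$, and $p_k(y_j)\ge\sigma q^2/2$ for $j\ge k-1$;
- $\|x_k\|\le R$, $\|y_k\|\le R$, $\|w_k\|\ge R'$ and $\|v_k\|^2\ge\sigma$.

This is possible whenever $\log(3N+2)\le\epsilon^2d/c_0$. Take the largest such $N$, and take $f$ from Lemma 11 with $\gamma_k=\sigma q^2/2$.

For $k\le N-2$, claims 2 and 3 of that lemma give $f(y_k)<f(x_{k+1})<f(w_k)$. Lemma 10 with $s=t_k/\beta$ then shows that Algorithm 2 moves from $x_k$ to $x_{k+1}$. It thus takes $N-1$ steps of length at least $\sqrt\sigma$, while $D\le2R'$ by claim 2. Since $N$ is exponential in $d$, the theorem follows for small enough $c$ and large enough $d_0$. ■

**Proof** [of Proposition 8] For small $\alpha>0$, let

$$x_0=(0,0),\quad x_1=(1,0),\quad x_2=(1+\alpha^2,\alpha),\quad y=(1/\beta,0),\quad z=(\alpha,2\alpha).$$

These points have norm at most $R=1/\beta$. The function $p_0$ is positive at $x_1,x_2,y,z$, and $p_1$ is positive at $x_2,y,z$. Apply Lemma 11 to $x_0,x_1,x_2$, with $R'=1/\beta^2$ and with $\gamma_0=\gamma_1$ equal to the smallest of these values.

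Then $f(y)<f(x_1)<f(y/\beta)$. By Lemma 10, Algorithm 2 moves from $x_0$ to $x_1$, a step of length $1$. The point $z$ is a minimizer at distance $\sqrt5\,\alpha$ from $x_0$, which is less than $\epsilon$ for small $\alpha$. ■
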